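# Sharp posterior convergence rates for decomposable graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate at which the G-Wishart posterior on a decomposable graph converges in the matrix $(\infty,\infty)$ norm. Let $d-1$ be the maximum degree, and let $\gamma$ bound the part of the true concentration matrix that lies off the graph. Xiang, Khare and Ghosh obtained the rate $d^{5/2}\sqrt{\log p/n}+d^{3/2}\gamma$. Under weaker assumptions we obtain $\sqrt{d(d+\log p)/n}+d\gamma$, and we show that neither term can be reduced. When $\gamma=0$, the posterior attains the minimax rate of each individual decomposable graph, which is an explicit function of the degree sequence. We also find the minimax rate for $\gamma>0$, in which $\gamma$ carries no factor $d$. This factor disappears from the posterior rate when the true matrix has polynomial off-diagonal decay. In particular, the posterior is minimax for bandable concentration matrices with any decay exponent.

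**MSC 2020 subject classifications:** Primary 62F15; secondary 62C20, 62H22.

**Keywords and phrases:** Decomposable graph, G-Wishart prior, posterior convergence, minimax rate, misspecification.

**Contents.** 1. Introduction. 2. Preliminaries. 3. Main results. Appendix. References.

## 1. Introduction

Many multivariate procedures take an estimated covariance matrix, or its inverse, as input. If the number of variables $p$ exceeds the sample size $n$, accurate estimation requires a structural assumption. Concentration graphical models [6] supply one: the inverse covariance matrix $\Omega$ must vanish at the missing edges of a graph $G$.

Such models can be fitted by penalized likelihood [21] or by Bayesian methods. The usual prior is the conjugate G-Wishart distribution [5, 15], whose posterior can be sampled exactly when $G$ is decomposable. It is natural to ask how accurate this posterior is in high dimensions, and how it reacts when the graph is only approximately correct.

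Let $d$ be one plus the maximum degree of $G$, and let $\gamma$ bound the absolute row sums of the true entries at missing edges. Banerjee and Ghosal [2], for banded graphs, and Xiang, Khare and Ghosh [19], for all decomposable graphs, proved convergence in the $(\infty,\infty)$ norm at the rate
$$d^{5/2}\sqrt{\log p/n}+d^{3/2}\gamma,\tag{1.1}$$
provided that this quantity tends to zero. For $\gamma=0$, Lee and Cao [11] obtained $d^2\sqrt{\log(n\vee p)/n}$, and allowed the graph to be unknown. Sarkar, Khare, Ghosh and Wand [16] gave a graph-dependent rate in the spectral norm. It is $d\sqrt{\log p/n}$ in the worst case, and passing to the $(\infty,\infty)$ norm costs a further factor $\sqrt d$. For a prior on banded Cholesky factors, Lee and Lee [12] obtained the rate $d\{\sqrt{(d+\log(n\vee p))/n}+\gamma\}$, with $\gamma$ measured on the Cholesky factor, together with minimax lower bounds that it does not in general match. See also [13] for directed graphs and [14] for the Frobenius norm.

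In this paper we replace (1.1) by
$$\rho/\sqrt n+d\gamma,\qquad\text{where }\rho\le\sqrt{d(d+\log p)}\tag{1.2}$$
is an explicit function of the degrees of $G$ (Theorem 3.1). Both terms are sharp. The first is a minimax lower bound for every graph (Theorem 3.2). The second is attained on a graph built from a Hadamard matrix (Theorem 3.3). The factor $d$ is a defect of the posterior, since another estimator achieves $\rho/\sqrt n+\gamma$. Under polynomial decay of the true matrix the posterior achieves this rate as well. It is then minimax on the polynomially bandable classes of [2] (Corollary 3.1).

We take from [19] the idea of working with the Cholesky factor. There the factor is controlled entry by entry. Here we use the fact that the columns which contribute to one row of $\Omega$ are all supported on one neighborhood, and we bound that whole block in the spectral norm. The posterior is centered at the Kullback–Leibler projection of the truth, and the bias of this projection is analyzed separately.

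Section 2 collects the facts we need about decomposable graphs and the G-Wishart distribution. Section 3 states the assumptions, the theorems and the supporting lemmas, and then proves the theorems. The lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Decomposable graphs and Cholesky decomposition

Let $G$ be an undirected graph on $V=\{1,\dots,p\}$, and let $P_G$ be the set of positive definite matrices whose off-diagonal entries vanish at non-edges. Let $N_j$ consist of $j$ and its neighbors. Put $J_i=\{l\in N_i:l>i\}$ and $F_i=\{i\}\cup J_i$. The graph is decomposable exactly when its vertices can be numbered so that every $F_i$ is a clique. We always number a decomposable graph in this way. The norms used below do not depend on the numbering.

For a symmetric $p\times p$ matrix $R$ and $J\subseteq V$, write $R_J$ for the principal submatrix on $J$. Write $R^{[J]}$ for $(R_J)^{-1}$ padded with zeros to size $p\times p$, with $R^{[\emptyset]}=0$. If $R_{F_i}$ is positive definite, define
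$$u_i(R)=e_i-R^{[J_i]}Re_i,\qquad c_i(R)=u_i(R)^TRu_i(R).$$
These describe the residual, and its variance, when variable $i$ is regressed on the variables in $J_i$. Thus $u_i(R)$ minimizes $u^TRu$ over vectors supported on $F_i$ with $i$th coordinate one. Moreover $Ru_i(R)$ vanishes on $J_i$, and
$$u_i(R)=c_i(R)R^{[F_i]}e_i.\tag{2.1}$$
For decomposable $G$, the unique minimizer of $\operatorname{tr}(\Omega R)-\log\det\Omega$ over $P_G$ is
$$\Phi(R)=\sum_{i=1}^p\frac{u_i(R)u_i(R)^T}{c_i(R)};\tag{2.2}$$
see [19, (3.27)–(3.29)]. In particular, $\Phi(\Omega^{-1})=\Omega$ for $\Omega\in P_G$.

### 2.2. The G-Wishart distribution

Let $\boldsymbol Y=(Y_1,\dots,Y_n)$ be a centered Gaussian sample and $S=n^{-1}\sum_kY_kY_k^T$. The prior $W_G(\delta,D)$ has density proportional to $(\det\Omega)^{\delta/2}\exp\{-\operatorname{tr}(D\Omega)/2\}$ on $P_G$. The posterior is $W_G(\delta+n,n\check S)$, where $\check S=S+D/n$.

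For decomposable $G$, write $\Omega=U\Lambda U^T$, where $U$ is unit lower triangular with columns $u_i$ and $\Lambda=\operatorname{diag}(\lambda_i)$. By [19, Lemma 3.3], the pairs $(u_i,\lambda_i)$ are independent under the posterior, with
$$nc_i(\check S)\lambda_i\sim\chi^2_{n+|J_i|+\delta+2},\qquad u_i=u_i(\check S)+\zeta_i,\qquad \zeta_i\mid\lambda_i\sim N\Big(0,\frac{\check S^{[J_i]}}{n\lambda_i}\Big).\tag{2.3}$$
This calculation involves $D$ only through the blocks $D_{F_i}$. The maximum likelihood estimator is $\hat\Omega=\Phi(S)$.

## 3. Main results

We write $\|x\|$ and $\|x\|_1$ for the Euclidean and $\ell_1$ norms of a vector. For a matrix, $\|B\|$ is the spectral norm, $\|B\|_F$ is the Frobenius norm, and $\|B\|_\infty=\max_j\sum_l|B_{jl}|$ is the $(\infty,\infty)$ norm. For symmetric $B$ we have $\|B\|\le\|B\|_\infty$.

Let $d_j=|N_j|$, and arrange these numbers as $d=d_{(1)}\ge\dots\ge d_{(p)}$. Define
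$$\rho=\max_{1\le k\le p}\sqrt{d_{(k)}\,(d_{(k)}+\log k)}.$$
Then $\max(d,\sqrt{\log p})\le\rho\le\sqrt{d(d+\log p)}$.

The observations are independent $N_p(0,\bar\Sigma)$ vectors, and $\bar\Omega=\bar\Sigma^{-1}$. Write $\bar\Omega=\tilde\Omega+A$, where $\tilde\Omega$ keeps the diagonal and the entries at edges of $G$. Fix $\epsilon_0\in(0,1)$. Let $\mathcal U$ be the set of symmetric matrices with eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$, and let
$$\mathcal U(G,\gamma)=\{\bar\Omega\in\mathcal U:\|A\|_\infty\le\gamma\}.$$
We use $\bar P$ and $\bar E$ for the law of the data, and
$$\mathbb P(\cdot)=\bar E[\Pr\{\cdot\mid\boldsymbol Y\}]$$
for the joint law of the data and a posterior draw $\Omega$. The quantities $p,G,\bar\Omega,D,\gamma$ may depend on $n$.

**Assumption 1.** *$\bar\Omega\in\mathcal U$.*

**Assumption 2.** *The graph is decomposable and the prior is $W_G(\delta,D)$. Here $\delta>0$ is fixed, the blocks $D_{F_i}$ are positive definite, and $0\preceq D\preceq a(I+S)$ for a fixed $a$.*

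**Assumption 3.** *$\rho^2/n\to0$ and $p\to\infty$.*

**Assumption 4.** *$\|A\|_\infty\le\gamma$ and $\sqrt d\,\gamma\le\epsilon_0/2$.*

For large $n$, each of these follows from the corresponding assumption in [19], where $d^5\log p/n\to0$ and $d^{3/2}\gamma\to0$ are required. (In [19], $d$ is defined through $\tilde\Omega$ and is used as a bound on the neighborhoods of $G$.) The next assumption is an alternative to Assumption 4.

**Assumption 5.** *$\|A\|_\infty\le\gamma\le\epsilon_0/2$. For fixed $M,q>0$ there is a metric $\Delta$ on $V$ such that, for all $j\in V$ and $x\ge1$,*
$$|\{l:\Delta(j,l)\le x\}|\le Mx^q,\qquad \sum_l|\bar\Omega_{jl}|\{1+\Delta(j,l)\}\le M.$$

The metric need not be related to $G$. Throughout, $c,C,K$ are positive constants that may change from line to line. They depend only on $\epsilon_0,\delta,a$ and, where decay is assumed, on the decay parameters.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $K$ be a sufficiently large constant.*

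*(a) Under Assumptions 3 and 4, with $\epsilon_n=\rho/\sqrt n+d\gamma$,*
$$\bar E\big[\Pr\{\|\Omega-\bar\Omega\|_\infty\ge K\epsilon_n\mid\boldsymbol Y\}\big]\to0.\tag{3.1}$$

*(b) Under Assumptions 3 and 5, (3.1) holds with $\epsilon_n=\rho/\sqrt n+\gamma$.*

*(c) Under Assumption 4, if $p\to\infty$ and $d+\log p=o(n)$, then (3.1) holds for the spectral norm with $\epsilon_n=\sqrt{(d+\log p)/n}+\sqrt d\,\gamma$.*

*The convergence is uniform over all $\bar\Omega$ satisfying the assumptions. The maximum likelihood estimator converges at the same rates.*

The next theorem gives the benchmark for these rates. Estimators may be randomized, so the lower bound also applies to a draw from any posterior.

**Theorem 3.2.** *Let $G$ be any graph, let $0\le\gamma\le1$, and put $\psi=\rho/\sqrt n+\min(\gamma,p/\sqrt n)$.*

*(a) For every estimator $T$ there is $\bar\Omega\in\mathcal U(G,\gamma)$ such that $\bar P\{\|T-\bar\Omega\|_\infty\ge c\min(1,\psi)\}\ge1/2$.*

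*(b) If $d(d+\log p)\le cn$, some estimator $T$ satisfies $\bar E\|T-\bar\Omega\|_\infty\le C\psi$ for all $\bar\Omega\in\mathcal U(G,\gamma)$.*

Thus for $\gamma=0$ the G-Wishart posterior is minimax on every decomposable graph, and no method is uniformly consistent unless $\rho^2/n\to0$. For $\gamma>0$ there is a gap between Theorems 3.1(a) and 3.2. The following result shows that the gap is real.

**Theorem 3.3.** *Let $4\le d_0\le p$ and $\gamma\ge0$, and let each decomposable graph carry a prior satisfying Assumption 2. There are a decomposable graph $G$ with $d\le d_0$ and a matrix $\bar\Omega\in\mathcal U(G,\gamma)$ such that*
$$\mathbb P\Big(\|\Omega-\bar\Omega\|_\infty\ge c\min\Big\{1,\sqrt{d_0(d_0+\log p)/n}+d_0\gamma\Big\}\Big)\ge\frac12 .$$

Consequently, as $p\to\infty$, the posterior is consistent uniformly over these graphs and matrices if and only if $d_0(d_0+\log p)/n\to0$ and $d_0\gamma\to0$.

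For fixed $\alpha,M_0>0$, consider the bandable class
$$\mathcal B_\alpha=\Big\{\bar\Omega\in\mathcal U:\max_j\sum_{l:|l-j|\ge k}|\bar\Omega_{jl}|\le M_0k^{-\alpha}\text{ for all }k\ge1\Big\}.$$
Put $m_*=\min\{n^{1/(2\alpha+2)},(n/\log p)^{1/(2\alpha+1)}\}$ and $m=\min(\lceil m_*\rceil,p)$.

**Corollary 3.1.** *Let $p\to\infty$ and $\log p=o(n)$. Let $G$ join $j$ and $l$ when $0<|j-l|<m$, and let Assumption 2 hold. Then (3.1) holds uniformly over $\mathcal B_\alpha$ with*
$$\epsilon_n=\min\Big\{n^{-\alpha/(2\alpha+2)}+(\log p/n)^{\alpha/(2\alpha+1)},\ p/\sqrt n\Big\}.$$
*Conversely, every estimator has error at least $c\epsilon_n$ with probability at least $1/2$ at some point of $\mathcal B_\alpha$.*

**Remark 3.1.** With $\gamma\asymp d^{-\alpha}$, the rate (1.1) tends to zero only if $\alpha>3/2$, and that of [12] only if $\alpha>1$. The expression in Corollary 3.1 is known as the minimax rate for bandable covariance matrices [4], and as a lower bound for bandable Cholesky factors [12]. The new point is that the G-Wishart posterior attains it on $\mathcal B_\alpha$ for every $\alpha>0$. Our bandwidth depends on $\alpha$, and we do not address adaptation.

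**Remark 3.2.** Theorem 3.1 also sharpens the result of Lee and Cao for an unknown graph. Under the conditions of [11, Theorem 3.4], the posterior probability of the true graph tends to one [11, Theorem 3.3]. Given that graph, their prior has $D=gnS$ with $gn$ bounded, so Assumption 2 holds. Their conditions include $\log p=o(n)$ and imply $d=O\{(n/\log(n\vee p))^{1/3}\}$, so Assumption 3 holds. Their rate $d^2\sqrt{\log(n\vee p)/n}$ can therefore be replaced by $\rho/\sqrt n$.

We now state the lemmas on which the proofs rest. The graph is decomposable in Lemmas 3.2–3.7. The first two lemmas are elementary.

**Lemma 3.1.** *If each row of $B$ has at most $d$ nonzero entries, then $\|B\|_\infty\le\sqrt d\,\|B\|$ and $\|B\|\le\sqrt d\max_i\|Be_i\|$.*

**Lemma 3.2.** *Suppose that $R_{F_i}$ and $R'_{F_i}$ have eigenvalues in $[b,1/b]$. Then $b\le c_i(R)\le1/b$, $\|u_i(R)\|\le1/b$, and*
$$u_i(R')-u_i(R)=-R'^{[J_i]}R'u_i(R)=-R'^{[J_i]}(R'-R)u_i(R).\tag{3.2}$$
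*Both $\|u_i(R')-u_i(R)\|$ and $|c_i(R')-c_i(R)|$ are at most $b^{-2}\|(R'-R)_{F_i}\|$.*

By (2.2), the Kullback–Leibler projection of the truth on the model is
$$\Omega^*=\Phi(\bar\Sigma)=U^*\Lambda^*U^{*T},\qquad u_i^*=u_i(\bar\Sigma),\quad\lambda_i^*=1/c_i(\bar\Sigma).$$
The next two lemmas bound its bias.

**Lemma 3.3.** *Under Assumptions 1 and 4, $\|U^*\|\le C$, $\|\Omega^*-\bar\Omega\|\le C\sqrt d\,\gamma$ and $\|\Omega^*-\bar\Omega\|_\infty\le Cd\gamma$.*

**Lemma 3.4.** *Under Assumptions 1 and 5, $\|U^*\|\le C$ and $\|\Omega^*-\bar\Omega\|_\infty\le C\gamma$.*

The following three lemmas describe the concentration of the posterior around $\Omega^*$. Assumptions 1 and 2 are in force in all three.

**Lemma 3.5.** *Let $N\subseteq V$, $1\le|N|\le s\le cn$ and $r=\sqrt{s/n}$. There is an event, determined by $(\boldsymbol Y,\Lambda)$ and of $\mathbb P$-probability at least $1-4|N|e^{-s}$, on which*
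$$\|S_N-\bar\Sigma_N\|\le Cr,\qquad\|\check S_N-S_N\|\le C/n,\qquad|\lambda_i-\lambda_i^*|\le Cr\ \text{ whenever }F_i\subseteq N.$$
*On this event these $\lambda_i$, and the eigenvalues of $S_N$ and $\check S_N$, lie in $[\epsilon_0/2,2/\epsilon_0]$.*

**Lemma 3.6.** *Suppose that $\|U^*\|\le K_0$, and allow $c,C$ to depend on $K_0$. If $t\ge1$ and $\rho^2+dt\le cn$, then*
$$\mathbb P\Big(\|\Omega-\Omega^*\|_\infty>C\sqrt{(\rho^2+dt)/n}\Big)\le Ce^{-t}.$$

**Lemma 3.7.** *Under Assumption 4, if $t\ge1$ and $d+\log p+t\le cn$, then*
$$\mathbb P\Big(\|\Omega-\Omega^*\|>C\sqrt{(d+\log p+t)/n}\Big)\le Ce^{-t}.$$

The last three lemmas concern optimality.

**Lemma 3.8.** *Let $j_1,\dots,j_k$ be distinct vertices, let $V_l\ni j_l$ be sets of $m$ vertices, and let $0<b\le1$. Let $\mathcal H$ consist of the matrices $I+B\in\mathcal U$ such that $\|B\|_\infty\le b$ and $B$ is supported on $(\{j_l\}\times V_l)\cup(V_l\times\{j_l\})$ for some $l$. For every estimator $T$ there is $\bar\Omega\in\mathcal H$ with*
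$$\bar P\Big(\|T-\bar\Omega\|_\infty\ge c\min\Big\{b,\sqrt{m(m+\log k)/n}\Big\}\Big)\ge\frac12.$$

**Lemma 3.9.** *For $4\le d_0\le p$ and $0\le\gamma\le1$, there are a decomposable graph $G$ with $d\le d_0$ and $\bar\Omega\in\mathcal U(G,\gamma)$ such that $\|\Omega^*-\bar\Omega\|_\infty\ge cd_0\gamma$.*

**Lemma 3.10.** *Let $G$ be any graph with $d(d+\log p)\le cn$. There is an estimator $T$, depending only on the data, $G$ and $\epsilon_0$, such that for all $\bar\Omega\in\mathcal U$,*
$$\bar E\|T-\bar\Omega\|_\infty\le C(\rho/\sqrt n+\|A\|_\infty).$$

*Proof of Theorem 3.1.* In case (a), Lemma 3.3 bounds $\|U^*\|$. In case (b), Lemma 3.4 does so. Apply Lemma 3.6 with $t=\rho$. Since $dt\le\rho^2$, Assumption 3 permits this for large $n$, and
$$\mathbb P\big(\|\Omega-\Omega^*\|_\infty>C\rho/\sqrt n\big)\le Ce^{-\rho}\le Ce^{-\sqrt{\log p}}\to0.$$
Adding the bias bound of Lemma 3.3 or Lemma 3.4 proves (a) and (b). Part (c) follows from Lemma 3.3 and Lemma 3.7 with $t=d+\log p$. All these bounds are uniform in $\bar\Omega$.

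The estimator $\hat\Omega$ is obtained from $U\Lambda U^T$ by setting $\check S=S$, $\lambda_i=1/c_i(S)$ and $\zeta_i=0$. The proofs of Lemmas 3.5–3.7 remain valid with these substitutions, which only remove error terms. □

*Proof of Theorem 3.2.* Let $k$ attain the maximum defining $\rho$. Apply Lemma 3.8 to $k$ vertices of largest degree, with $m=d_{(k)}$, $V_l\subseteq N_{j_l}$ and $b=1$. Then $\mathcal H\subseteq\mathcal U(G,0)$, and we obtain the lower bound $c\min(1,\rho/\sqrt n)$. If $\gamma>0$, apply the lemma again with $k=1$, $V_1=V$ and $b=\gamma$. Then $\mathcal H\subseteq\mathcal U(G,\gamma)$, and we obtain $c\min(\gamma,p/\sqrt n)$. The larger of the two bounds gives (a).

For (b), let $c$ be the constant in Lemma 3.10. If $\gamma\le p/\sqrt n$ or $2p^2>cn$, then $\gamma\le C\min(\gamma,p/\sqrt n)$, and that lemma gives the claim. Otherwise apply it to the complete graph. This gives risk at most $Cp/\sqrt n\le C\psi$. □

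*Proof of Theorem 3.3.* Put $x=\sqrt{d_0(d_0+\log p)/n}$ and $y=\min(d_0\gamma,\epsilon_0/2)$. It suffices to obtain the threshold $c\min(1,x+y)$. Let $\kappa>0$ be a small constant.

Suppose first that $x<\kappa y$. Take the example of Lemma 3.9 with $y/d_0$ in place of $\gamma$. It has $\|\Omega^*-\bar\Omega\|_\infty\ge cy$. It also satisfies Assumption 4, so $\|U^*\|\le C$. Fix $t$ so large that the probability bound in Lemma 3.6 is at most $1/2$. Since $\rho^2+dt\le(1+t)nx^2$, that lemma applies when $\kappa$ is small. For small enough $\kappa$ it gives, with probability at least $1/2$,
$$\|\Omega-\bar\Omega\|_\infty\ge cy-C\sqrt{1+t}\,x\ge cy/2.$$

Suppose next that $x\ge\kappa y$. Let $G$ consist of $k=\lfloor p/d_0\rfloor$ disjoint cliques of size $d_0$, together with isolated vertices. Since $\log k\ge\log p-\log(2d_0)$ and $\log(2d_0)\le3d_0/4$, we have $\rho^2\ge nx^2/4$. Now apply Theorem 3.2(a), with $\gamma=0$, to a posterior draw. □

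*Proof of Corollary 3.1.* Put $x=\sqrt{m(m+\log p)/n}$. If $m=\lceil m_*\rceil$, then $x\asymp m^{-\alpha}\asymp m_*^{-\alpha}$, $x\le\sqrt2\,p/\sqrt n$, and we may take $\gamma=M_0m^{-\alpha}$. Otherwise $m=p<m_*$. Then $x\asymp p/\sqrt n\le m_*^{-\alpha}\le m^{-\alpha}$, and we may take $\gamma=0$. As $d\le2m$, in both cases
$$x\asymp\epsilon_n\to0,\qquad\rho/\sqrt n+\gamma\le Cx,\qquad x\le Cm^{-\alpha}.$$
Let $\nu=\min(1,\alpha/2)$. Summing over dyadic ranges of $|j-l|$ verifies Assumption 5 with $\Delta(j,l)=|j-l|^\nu$ and $q=1/\nu$. The upper bound follows from Theorem 3.1(b).

For the lower bound, use Lemma 3.8 with all $p$ vertices, intervals $V_l$ of length $m$, and $b=\min(1,M_0)m^{-\alpha}$. Then $\mathcal H\subseteq\mathcal B_\alpha$ and $\min(b,x)\ge c\epsilon_n$. □

## Appendix

We use four standard facts. In the first two, $\bar\Omega\in\mathcal U$ and $0<s\le n$.

**(F1)** For a fixed subspace of dimension at most $s$, with probability at least $1-2e^{-s}$, all $x,y$ in the subspace satisfy $|x^T(S-\bar\Sigma)y|\le C\sqrt{s/n}\,\|x\|\|y\|$ [18, Theorem 4.6.1].

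**(F2)** For a fixed matrix $B$, with probability at least $1-2e^{-s}$, $|\operatorname{tr}\{(S-\bar\Sigma)B\}|\le C\|B\|_F\sqrt{s/n}$. This follows from the Hanson–Wright inequality [18, Theorem 6.2.1].

**(F3)** For real $\nu,s>0$, with probability at least $1-2e^{-s}$, $|\chi^2_\nu-\nu|\le2\sqrt{\nu s}+2s$ [3, Section 2.4].

**(F4)** Let the $p\times p$ matrix $Z$ have independent $N(0,1)$ entries at prescribed positions, at most $d$ in each row and column, and zeros elsewhere. With probability at least $1-e^{-t}$, $\|Z\|\le C\sqrt{d+\log p+t}$. This is [1, Theorem 3.1] combined with Gaussian concentration.

We also use the identity
$$U\Lambda U^T-U'\Lambda'U'^T=(U-U')\Lambda U^T+U'(\Lambda-\Lambda')U^T+U'\Lambda'(U-U')^T.\tag{A.1}$$
The $n\times p$ data matrix is denoted by $X$, its columns by $X_j$, and the submatrix of columns in $J$ by $X_J$.

*Proof of Lemma 3.1.* Every row has Euclidean norm at most $\|B\|$, so the first bound follows from the Cauchy–Schwarz inequality. The same inequality gives
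$$\|Bx\|^2\le d\sum_{l,i}B_{li}^2x_i^2\le d\max_i\|Be_i\|^2\,\|x\|^2.\qquad\square$$

*Proof of Lemma 3.2.* The minimizing property gives $b\le b\|u_i(R)\|^2\le c_i(R)\le R_{ii}\le1/b$. The vector $v=u_i(R')-u_i(R)$ is supported on $J_i$, so $v=R'^{[J_i]}R'v$. Both $R'u_i(R')$ and $Ru_i(R)$ vanish on $J_i$. This proves (3.2), and the bound on $\|v\|$ follows. Finally, $c_i(R')-c_i(R)\le u_i(R)^T(R'-R)u_i(R)$, and the roles of $R$ and $R'$ can be exchanged. □

*Proof of Lemma 3.3.* Since $\|A\|\le\gamma\le\epsilon_0/2$, the matrix $\tilde\Omega$ lies in $P_G$ and has eigenvalues in $[\epsilon_0/2,2/\epsilon_0]$. Put $\tilde\Sigma=\tilde\Omega^{-1}$, and write $\tilde\Omega=\Phi(\tilde\Sigma)=\tilde U\tilde\Lambda\tilde U^T$ with $\tilde u_i=u_i(\tilde\Sigma)$. Because $\bar\Sigma-\tilde\Sigma=-\bar\Sigma A\tilde\Sigma$, Lemma 3.2 gives
$$\max_i\|u_i^*-\tilde u_i\|\le C\gamma,\qquad\|\Lambda^*-\tilde\Lambda\|\le C\gamma.\tag{A.2}$$
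By Lemma 3.1, $\|U^*-\tilde U\|\le C\sqrt d\,\gamma\le C$. Also $\|\tilde U\|^2\le\|\tilde\Omega\|\|\tilde\Lambda^{-1}\|\le C$, and hence $\|U^*\|\le C$. Now (A.1) yields $\|\Omega^*-\tilde\Omega\|\le C\sqrt d\,\gamma$, and Lemma 3.1 yields $\|\Omega^*-\tilde\Omega\|_\infty\le Cd\gamma$. Replacing $\tilde\Omega$ by $\bar\Omega$ adds at most $\gamma$ to either norm. □

*Proof of Lemma 3.4.* The first step is a Wiener-type lemma, proved by the repeated squaring argument used for matrices with off-diagonal decay [8, 9]. We need a version with a single majorant for all principal submatrices. In this proof, absolute values and inequalities of matrices are entrywise.

Put $[B]=\max_j\sum_l|B_{jl}|\{1+\Delta(j,l)\}$. The triangle inequality for $\Delta$ gives
$$[BB']\le[B][B'],\qquad[BB']\le[B]\|B'\|_\infty+\|B\|_\infty[B'].\tag{A.3}$$

*Step 1.* Let $b=\epsilon_0/2$, and let $R$ be symmetric with eigenvalues in $[b,1/b]$ and $[R]\le C$. We claim that there is a symmetric matrix $\mathcal K_R$ such that
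$$[\mathcal K_R]\le C\quad\text{and}\quad|R^{[J]}|\le\mathcal K_R\ \text{ for every }J\subseteq V.\tag{A.4}$$
Let $B(J)$ be $I-bR_J$ padded with zeros, so that $\|B(J)\|\le\vartheta:=1-b^2$. For $k\ge1$, let $H_k$ be the entrywise maximum over $J$ of $\vartheta^{-k}|B(J)^k|$, and put $h_k=\max(1,[H_k])$. The entries of $H_k$ lie in $[0,1]$, and $H_{k+k'}\le H_kH_{k'}$. Thus $h_{k+k'}\le h_kh_{k'}$. Also $h_1\le(1+[R])/\vartheta\le C$.

Splitting each row at distance $x=h_k^{1/(q+1)}$ gives
$$\|H_k\|_\infty\le Mx^q+h_k/x=(M+1)h_k^{q/(q+1)}.$$
By (A.3), $h_{2k}\le2(M+1)h_k^{\omega}$, where $\omega=(2q+1)/(q+1)\in(1,2)$. Iteration gives $\log h_{2^l}\le C\omega^l$. The binary expansion of $k$ then gives $\log h_k\le Ck^{\log_2\omega}$. Since $\log_2\omega<1$, we have $\sum_k\vartheta^kh_k\le C$. The Neumann series for $(bR_J)^{-1}$ shows that $\mathcal K_R=I+\sum_{k\ge1}\vartheta^kH_k$ satisfies (A.4).

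*Step 2.* We keep the notation of the previous proof, noting that (A.2) required only $\gamma\le\epsilon_0/2$. Applying (A.4) to $\bar\Omega$ and $\tilde\Omega$ with $J=V$ gives $[\bar\Sigma],[\tilde\Sigma]\le C$. Hence the symmetric matrix $\Gamma=\bar\Sigma-\tilde\Sigma=-\bar\Sigma A\tilde\Sigma$ satisfies $\|\Gamma\|_\infty\le C\gamma$.

We may now apply (A.4) to $\bar\Sigma$ and $\tilde\Sigma$. With $\mathcal K=\mathcal K_{\bar\Sigma}+\mathcal K_{\tilde\Sigma}$, (2.1) and (3.2) give
$$|U^*|\le C\mathcal K,\qquad|\tilde U|\le C\mathcal K,\qquad|U^*-\tilde U|\le C\mathcal K|\Gamma|\mathcal K.$$
These majorants are symmetric. So the absolute row and column sums of $U^*$ and $\tilde U$ are at most $C$, and those of $U^*-\tilde U$ are at most $C\gamma$. In particular $\|U^*\|\le C$. By (A.1) and (A.2), $\|\Omega^*-\tilde\Omega\|_\infty\le C\gamma$, and the lemma follows. □

*Proof of Lemma 3.5.* The first bound is (F1). It implies $\|\check S_N-S_N\|\le a(1+\|S_N\|)/n\le C/n$. For small $c$, the eigenvalue bounds follow.

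Let $F_i\subseteq N$. Lemma 3.2 gives $|c_i(\check S)-c_i(\bar\Sigma)|\le Cr$. Since $|J_i|\le s$, (2.3) and (F3) give $|c_i(\check S)\lambda_i-1|\le Cr$ outside an event of probability $2e^{-s}$. Together these imply $|\lambda_i-\lambda_i^*|\le Cr$. As $\lambda_i^*\in[\epsilon_0,1/\epsilon_0]$, the stated range for $\lambda_i$ follows. There are at most $|N|$ such indices $i$. □

*Proof of Lemma 3.6.* Fix a vertex $j$, and let $k$ be its position in the decreasing arrangement of the degrees. Put $s=d_j+2\log k+t$ and $r=\sqrt{s/n}$. Then
$$d_jr^2\le(2\rho^2+dt)/n\le2c.\tag{A.5}$$
Let $\mathcal I=\{i:j\in F_i\}$. For $i\in\mathcal I$, the clique $F_i$ contains $j$, so $F_i\subseteq N_j$. In particular $|\mathcal I|\le d_j$. Let $U_{\mathcal I}$ and $U^*_{\mathcal I}$ consist of the columns of $U$ and $U^*$ indexed by $\mathcal I$. These columns are supported on $N_j$, and
$$(\Omega-\Omega^*)e_j=\big(U_{\mathcal I}\Lambda_{\mathcal I}U_{\mathcal I}^T-U^*_{\mathcal I}\Lambda^*_{\mathcal I}U_{\mathcal I}^{*T}\big)e_j.\tag{A.6}$$

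Let $\mathcal E$ be the event of Lemma 3.5 for $N=N_j$. On $\mathcal E$ we have $\|\check S^{[J_i]}-\bar\Sigma^{[J_i]}\|\le Cr$ for $i\in\mathcal I$. Since $1/n\le r^2$, (2.3) and (3.2) give
$$u_i-u_i^*=\zeta_i-\ell_i+g_i,\qquad\ell_i=\bar\Sigma^{[J_i]}(S-\bar\Sigma)u_i^*,\qquad\|g_i\|\le Cr^2.$$
By (A.5), the matrix with columns $g_i$, $i\in\mathcal I$, has Frobenius norm at most $C\sqrt{d_j}\,r^2\le Cr$.

For the other two terms, fix a unit vector $x$ supported on $N_j$ and a unit vector $y\in\mathbb R^{\mathcal I}$. Let $B$ have rows $y_i(\bar\Sigma^{[J_i]}x)^T$, $i\in\mathcal I$. Then
$$\sum_{i\in\mathcal I}y_ix^T\ell_i=\operatorname{tr}\{(S-\bar\Sigma)U^*_{\mathcal I}B\},\qquad\|U^*_{\mathcal I}B\|_F\le\|U^*\|\|B\|_F\le K_0/\epsilon_0.$$
By (F2) with $6s$ in place of $s$, this sum exceeds $Cr$ in absolute value with probability at most $2e^{-6s}$. Given $(\boldsymbol Y,\Lambda)$, the variable $\sum_iy_ix^T\zeta_i$ is centered Gaussian, with variance at most $C/n$ on $\mathcal E$. It therefore obeys the same tail bound on $\mathcal E$.

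The spectral norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two spheres [18, Section 4.4]. The nets can be chosen to give at most $81^{d_j}\le e^{5s}$ pairs. Consequently, outside an event of probability $Cd_je^{-s}\le Ck^{-2}e^{-t}$, the event $\mathcal E$ holds and $\|U_{\mathcal I}-U^*_{\mathcal I}\|\le Cr$.

In that case (A.1) and (A.6) give $\|(\Omega-\Omega^*)e_j\|\le Cr$. This vector has at most $d_j$ nonzero entries, so
$$\|(\Omega-\Omega^*)e_j\|_1\le C\sqrt{d_j}\,r\le C\sqrt{(\rho^2+dt)/n}.$$
Since $\Omega-\Omega^*$ is symmetric, summing the exceptional probabilities over $k$ proves the lemma. □

*Proof of Lemma 3.7.* We begin with a Gaussian comparison. The device is a known one; see [7] for a continuous-time form. Let $z_p,z_{p-1},\dots,z_1$ be adapted to a filtration in this order. Suppose that $z_i$ is supported on $J_i$ and has conditional law $N(0,C_i)$ given the past. We claim that, for $\tau>0$,
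$$\mathbb P\Big(\|(z_1,\dots,z_p)\|>C\tau\sqrt{d+\log p+t},\ \max_i\|C_i\|\le\tau^2\Big)\le2e^{-t}.\tag{A.7}$$
Replace $z_i$ and $C_i$ by zero whenever $\|C_i\|>\tau^2$. Using independent auxiliary normals, generate $z_i'$ on $J_i$ with conditional law $N(0,\tau^2I-C_i)$, conditionally independent of $z_i$. For either sign, $z_i\pm z_i'$ has conditional law $N(0,\tau^2I)$ on $J_i$. Each of the two matrices with these columns is therefore distributed as $\tau Z$, with $Z$ as in (F4). Their average is $(z_1,\dots,z_p)$, which proves (A.7).

Now put $s=d+\log p+t$ and $r=\sqrt{s/n}$. Let $\mathcal E$ be the intersection of the events of Lemma 3.5 for $N=F_1,\dots,F_p$. Its complement has probability at most $4pde^{-s}\le4e^{-t}$.

Let $w_i$ be the vector $u_i(\bar\Sigma)$ computed for the complete graph. By uniqueness of the Cholesky decomposition, $\tilde u_i$ is the corresponding complete-graph vector for $\tilde\Sigma$. Lemma 3.2 for the complete graph and (A.2) thus give $\|u_i^*-w_i\|\le C\gamma$. By (2.3) and (3.2),
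$$u_i-u_i^*=\zeta_i+\{u_i(\check S)-u_i(S)\}-\xi_i-\eta_i,$$
where $\xi_i=S^{[J_i]}Sw_i$ and $\eta_i=S^{[J_i]}S(u_i^*-w_i)$. We bound the four matrices with these columns on $\mathcal E$, discarding further events of total probability $Ce^{-t}$.

Given $(\boldsymbol Y,\Lambda)$, the $\zeta_i$ are independent Gaussian vectors, whose covariances have norm at most $C/n$ on $\mathcal E$. By (A.7), their matrix has norm at most $Cr$. By Lemmas 3.1, 3.2 and 3.5, the second matrix has norm at most $C\sqrt d/n\le Cr$.

The vector $Xw_i$ is $N(0,\sigma_i^2I_n)$ with $\sigma_i^2\le1/\epsilon_0$, and is independent of $X_{i+1},\dots,X_p$. Given these columns, $\xi_i$ is therefore $N(0,\sigma_i^2S^{[J_i]}/n)$. It is also a function of $X_i,\dots,X_p$. So (A.7) bounds the third matrix by $Cr$.

Finally, $\bar\Sigma(u_i^*-w_i)$ vanishes on $J_i$. Thus $X(u_i^*-w_i)$ is independent of $X_{J_i}$, and its coordinates have variance $\tau_i^2\le C\gamma^2$. The squared length of its projection on the span of $X_{J_i}$ is $n\eta_i^TS\eta_i$, which is distributed as $\tau_i^2\chi^2_{|J_i|}$. By (F3), $\max_i\|\eta_i\|\le C\gamma r$. By Lemma 3.1 and Assumption 4, the fourth matrix has norm at most $C\sqrt d\,\gamma r\le Cr$.

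Hence $\|U-U^*\|\le Cr$. The lemma follows from (A.1) and Lemmas 3.3 and 3.5. □

*Proof of Lemma 3.8.* We use the following case of [17, Theorem 2.5]. Suppose that $L+1\ge3$ parameters are pairwise $2\varepsilon$-separated, and that each of the last $L$ laws has Kullback–Leibler divergence at most $(\log L)/200$ from the first. Then every estimator has error at least $\varepsilon$ with probability at least $1/2$ at one of these parameters. Independent randomization does not change the divergences.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. There are therefore at least $e^{m/8}$ sign vectors at mutual distance at least $m/4$. For each $l$ and each such vector $v$, placed on $V_l$, put
$$B_{l,v}=h(e_{j_l}v^T+ve_{j_l}^T),\qquad mh=\kappa\min\Big\{b,\sqrt{m(m+\log k)/n}\Big\}.$$
The number $L$ of these matrices satisfies $\log L\ge\log k+m/8$, so $L\ge2$. For small $\kappa$ we have $\|B_{l,v}\|_\infty\le2mh\le\min(b,1/2,1-\epsilon_0)$, and hence $I+B_{l,v}\in\mathcal H$.

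Row $j_l$ of $B_{l,v}$ has $\ell_1$ norm $(m+1)h$. For $l'\ne l$, the same row of $B_{l',v'}$ has $\ell_1$ norm at most $h$. For $l'=l$ and $v'\ne v$, the two rows differ by at least $mh/2$. So $I$ and the matrices $I+B_{l,v}$ are pairwise $mh/2$-separated.

If $\mu_i$ are the eigenvalues of $B_{l,v}$, the divergence from the law under $I$ is
$$\frac n2\sum_i\Big\{\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big\}\le n\|B_{l,v}\|_F^2\le4nmh^2\le32\kappa^2\log L.$$
A small enough $\kappa$ gives the result. □

*Proof of Lemma 3.9.* Let $m$ be the largest power of two with $3m+1\le d_0$, so that $m\ge d_0/6$. Let $H$ be the Sylvester–Hadamard matrix of order $m$. Then $\|H\|=\sqrt m$, and each set $T_i=\{k:H_{ki}=1\}$ has at least $m/2$ elements.

Take vertices $x_1,\dots,x_m,z_1,\dots,z_m,y_1,\dots,y_m,o$ in this order, followed by isolated vertices. Make $\{z_1,\dots,z_m,y_1,\dots,y_m,o\}$ a clique, and join $x_i$ to $o$ and to each $y_k$ with $k\in T_i$. Every $F_v$ is a clique, so the graph is decomposable. It has $d=3m+1$.

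Let $\theta=(1-\sqrt{\epsilon_0})/3$. Define $\bar\Omega=WW^T$, where $W$ has columns
$$w_{x_i}=e_{x_i}-\frac{\theta}{\sqrt m}e_o-\theta\gamma e_{z_i},\qquad w_{z_i}=e_{z_i}-\frac\theta{\sqrt m}\sum_kH_{ki}e_{y_k},$$
and $w_v=e_v$ for the other vertices. Since $\|W-I\|\le3\theta$, we have $\bar\Omega\in\mathcal U$. The only nonzero entries of $\bar\Omega$ at non-edges are at the pairs $\{x_i,z_i\}$, and they equal $-\theta\gamma$. Hence $\bar\Omega\in\mathcal U(G,\gamma)$.

For one observation $Y$, the vector $\varepsilon=W^TY$ is standard normal. We have $Y_o=\varepsilon_o$, $Y_{y_k}=\varepsilon_{y_k}$, and
$$Y_{x_i}=\frac\theta{\sqrt m}Y_o+\frac{\theta^2\gamma}{\sqrt m}\sum_kH_{ki}Y_{y_k}+\theta\gamma\varepsilon_{z_i}+\varepsilon_{x_i}.$$
Regression on the neighbors of $x_i$ retains only the positive terms of the sum. Thus
$$u^*_{x_i}=e_{x_i}-\frac\theta{\sqrt m}e_o-\frac{\theta^2\gamma}{\sqrt m}\sum_{k\in T_i}e_{y_k},\qquad c_{x_i}(\bar\Sigma)\le1+\theta^2+\theta^4\le2.$$
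For every other vertex $v$, the column $w_v$ is supported on $F_v$, so $u_v^*=w_v$ and $c_v(\bar\Sigma)=1$. The matrices $w_{x_i}w_{x_i}^T$ vanish at $(o,y_k)$. By (2.2),
$$\sum_k(\Omega^*-\bar\Omega)_{o,y_k}=\frac{\theta^3\gamma}m\sum_{i=1}^m\frac{|T_i|}{c_{x_i}(\bar\Sigma)}\ge\frac{\theta^3m\gamma}4\ge\frac{\theta^3}{24}\,d_0\gamma.\qquad\square$$

*Proof of Lemma 3.10.* The construction combines a block version of the bias-correcting weights of [10, 22] with the variance estimator of [20]. Put $\gamma=\|A\|_\infty$. Fix $j$, and let $J=N_j\setminus\{j\}$ and $O=V\setminus N_j$. Terms indexed by an empty set are omitted. We have
$$X_j=X_J\beta_J+X_O\beta_O+\varepsilon,\qquad\beta_l=-\sigma^2\bar\Omega_{jl},\qquad\sigma^2=1/\bar\Omega_{jj}.$$
Here $\varepsilon=\sigma^2X\bar\Omega e_j$ is $N(0,\sigma^2I_n)$ and is independent of $(X_J,X_O)$. Moreover $\|\beta_J\|\le C$ and $\|\beta_O\|_1\le C\gamma$.

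*Step 1: the estimator.* Among the $|J|\times n$ matrices satisfying
$$QX_J=I,\qquad\max_{l\in O}\|QX_l\|\le d^{-1/2},\qquad\|Q\|\le3(\epsilon_0n)^{-1/2},\tag{A.8}$$
let $Q$ have the smallest Frobenius norm. Set $Q=0$ if there is no such matrix. Put $\hat\beta=QX_j$ and
$$\hat v=\min_\theta\big\{\|X_j-X_J\theta_J-X_O\theta_O\|^2/n+d^{-1/2}\|\theta_O\|_1\big\}.$$
Let $\hat\sigma^2$ be the point of $[\epsilon_0,1/\epsilon_0]$ nearest to $\hat v$. Row $j$ of $T$ is zero on $O$. On $\{j\}\cup J$ it is the projection of $(1,-\hat\beta^T)/\hat\sigma^2$ on the Euclidean ball of radius $1/\epsilon_0$. The target $(1,-\beta_J^T)/\sigma^2$ lies in this ball. In particular, we always have
$$\|T-\bar\Omega\|_\infty\le\gamma+2\sqrt d/\epsilon_0.\tag{A.9}$$

*Step 2: a good event.* Let $\Theta=\bar\Sigma^{[V\setminus\{j\}]}$. For each pair $(j,l)$, consider the span of $e_l$, $\bar\Omega e_j$, and the vectors $e_i,\Theta e_i$ for $i\in J$. Its dimension is at most $2d$. Let $s=\kappa n/d$, where $\kappa$ is a small constant, and take $c\le\kappa/4$, so that $s\ge4(d+\log p)$. Let $\mathcal E$ be the event that (F1) holds on all these subspaces. Then
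$$\bar P(\mathcal E^c)\le2p^2e^{-s}\le2e^{-s/2}\le2\sqrt{d/(\kappa n)}.\tag{A.10}$$

Let $Z$ have columns $X\Theta e_i$, $i\in J$. Note that $\Theta\bar\Sigma e_l=e_l$ for $l\ne j$, and that $\|\Theta\bar\Sigma\Theta\|=\|\Theta\|\le1/\epsilon_0$. On $\mathcal E$, for every $l\in O$, each of
$$\|Z^TX_J/n-I\|,\qquad\|Z^TX_l/n\|,\qquad\|X_J^T\varepsilon/n\|,\qquad|X_l^T\varepsilon/n|$$
is therefore at most $C\sqrt{\kappa/d}$, with $C$ independent of $\kappa$. For small $\kappa$ we also have $\|Z\|^2\le2n/\epsilon_0$, $\|S_J^{-1}\|\le C$ and $\|X_J^TX_l/n\|\le C$. It follows that $(Z^TX_J)^{-1}Z^T$ satisfies (A.8) once $\kappa$ is small enough. If $\Pi$ is the projection on the orthogonal complement of the columns of $X_J$, it follows likewise that
$$|X_l^T\Pi\varepsilon|/n\le\tfrac12d^{-1/2}\qquad(l\in O).\tag{A.11}$$
We now fix such a $\kappa$.

*Step 3: the error.* On $\mathcal E$, (A.8) gives $\|\hat\beta-\beta_J\|\le d^{-1/2}\|\beta_O\|_1+\|Q\varepsilon\|$. After minimization over $\theta_J$, the objective defining $\hat v$ becomes
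$$\|\Pi\varepsilon+\Pi X_O(\beta_O-\theta_O)\|^2/n+d^{-1/2}\|\theta_O\|_1.$$
Taking $\theta_O=\beta_O$ bounds $\hat v$ from above. Expanding the square and using (A.11) bounds it from below. The result is
$$\big|\hat v-\|\Pi\varepsilon\|^2/n\big|\le d^{-1/2}\|\beta_O\|_1.$$
Thus on $\mathcal E$ the Euclidean error of row $j$ on $N_j$ is at most $C(\gamma/\sqrt d+\tau_j)$, where
$$\tau_j=\min\Big\{1,\ \|Q\varepsilon\|+\big|\|\Pi\varepsilon\|^2/n-\sigma^2\big|\Big\}.$$
Consequently $\|T-\bar\Omega\|_\infty\le C\gamma+C\max_j\sqrt{d_j}\,\tau_j$ on $\mathcal E$.

Both $Q$ and $\Pi$ are independent of $\varepsilon$. Hence $\|Q\varepsilon\|^2$ is stochastically at most $C\chi^2_{d_j}/n$, and $\|\Pi\varepsilon\|^2\sim\sigma^2\chi^2_{n-|J|}$. By (F3), and because $\tau_j\le1$,
$$\bar P\big(\tau_j>C\sqrt{(d_j+t)/n}\big)\le4e^{-t}\qquad(t>0).$$
Replace $t$ by $t+2\log k$ for the vertex with the $k$th largest degree, and sum over $k$. With probability at least $1-Ce^{-t}$, we get $\max_j\sqrt{d_j}\,\tau_j\le C\sqrt{(\rho^2+dt)/n}$. Integration gives $\bar E\max_j\sqrt{d_j}\,\tau_j\le C\rho/\sqrt n$. By (A.9) and (A.10), the event $\mathcal E^c$ contributes at most $\gamma+Cd/\sqrt n$ to the risk. Since $d\le\rho$, the lemma follows. □
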